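# A Direct Proof of the Pitt–Reinke Theorem on (Conceptual) Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Pitt and Reinke showed that the agglomerative algorithm finds an optimal conceptual clustering in polynomial time whenever the description language is tractable and the objective is suitably monotone. We prove their theorem, in full generality, from one observation: an arbitrary competing clustering is no better than the last clustering of the run that specializes it. The argument needs no auxiliary lemma and never refers to an optimal clustering. It also establishes the existence of an optimum, which the original proof presupposes, and gives their theorem on clusterings with at least $k$ clusters as an immediate consequence.

**Keywords:** Conceptual Clustering, Agglomerative Algorithms, Greedy Algorithms.

## 1 Introduction

One of the oldest ways to cluster data is to start from the individual observations and repeatedly merge the two closest groups (Anderberg, 1973). When the distance between groups is the least distance between their members, this is the *single linkage* method. Each partition it produces maximizes the smallest inter-group distance among partitions with the same number of groups (Delattre & Hansen, 1980; Kleinberg & Tardos, 2006, Section 4.7). Laber and Murtinho (2023) obtain further guarantees of this kind.

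In *conceptual clustering* (Michalski, 1980), a cluster is a statement in a description language. Clusters may overlap and may cover unobserved points, so results about partitions do not apply directly. Pitt and Reinke (1988, Theorem 4.1) gave six properties under which agglomeration nevertheless finds an optimal clustering in polynomial time. Their proof, which includes a simplification they credit to a referee, is the simplest earlier proof of the full theorem known to us. It rests on a lemma saying that a non-optimal specialization of an optimal clustering still specializes an optimal clustering after a merge. The lemma is iterated, under the supposition that the algorithm never meets an optimum, until a contradiction is reached. A second version of the lemma and a further three-case analysis handle clusterings with at least $k$ clusters.

We remove optimality from the argument. Given *any* competitor, we identify a step of the run that is at least as good, using containment alone. The invariant, both lemmas, the enclosing proof by contradiction, and the three-case analysis then become unnecessary, as does the assumption that an optimum exists.

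The ingredients have precedents. Inequality (1) below and the treatment of a single cluster occur in Pitt and Reinke's proof. Their argument for at least $k$ clusters also selects a last specialization, in their case of an optimal clustering. Comparing with an arbitrary competitor through a merge that crosses two of its clusters is the standard argument for single linkage (Kleinberg & Tardos, 2006). Our contribution is to show that this direct comparison suffices for the whole theorem.

Section 2 gives the definitions, and Section 3 an example and the six properties. Section 4 contains the algorithm, the proof, and its consequences.

## 2 Definitions

We use the framework of Pitt and Reinke. A *clustering problem* specifies, for each value of a size parameter $n$:

- a domain $X_n$;
- a language $L_n$, whose statements are called *clusters* and whose finite subsets are called *clusterings*;
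- an interpretation $I_n : L_n \to 2^{X_n}$;
- nonnegative real functions $T_n$ (*tightness*) and $D_n$ (*distance*) on clusterings;
- a *goodness* function, $G_n(C) = G_n(T_n(C), D_n(C))$.

An *instance* is given by $n$ and a finite nonempty set $S \subseteq X_n$. From now on we omit the subscript $n$.

**Definition 2.1** *A cluster $c$* covers *the points of $I(c)$, and a clustering covers the points covered by its members. A* prime clustering *of $S$ is one that covers $S$ while none of its proper subsets does. A* best clustering *is a prime clustering of $S$ of maximum goodness.*

**Definition 2.2** *A cluster $b$* contains *a cluster $c$ if $I(c) \subseteq I(b)$. A clustering $C$* specializes *$B$, written $C \trianglelefteq B$, if every cluster of $C$ is contained in some cluster of $B$. A* maximally specific cover (MSC) *of $P \subseteq X$ is a cluster that covers $P$ and is contained in every cluster covering $P$.*

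**Definition 2.3** *An algorithm* solves a clustering problem in polynomial time *if, on every instance, it outputs a best clustering in time polynomial in $n$ and $|S|$.*

As is implicit in the original, points have encodings of length polynomial in $n$, and computed numerical values can be compared in polynomial time.

## 3 A Class of Monotone Clustering Problems

### 3.1 An Example

Let the clusters be closed intervals and let $S = \{0,1,3,7\}$. Let $D$ be the smallest gap between two intervals of a clustering, and let $T$ be a decreasing function of the length of its longest interval. Merging closest intervals gives

$$
\begin{aligned}
C_1 &= \{[0,0],[1,1],[3,3],[7,7]\}, & C_2 &= \{[0,1],[3,3],[7,7]\},\\
C_3 &= \{[0,3],[7,7]\}, & C_4 &= \{[0,7]\}.
\end{aligned}
$$

Consider the competitor $B = \{[0,2],[3,8]\}$. The last clustering to specialize it is $C_2$. This is at least as tight as $B$, because its intervals lie inside those of $B$. It is also at least as well separated, because its closest pair lies on opposite sides of a gap of $B$. The general proof is the same.

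### 3.2 Properties

Each algorithm required below is a single procedure that takes $n$ as part of its input. Unless stated otherwise, "polynomial" means polynomial in $n$ and the length of the remaining input.

**Property $P_1$:** Whether a cluster covers a point is decidable in polynomial time.

**Property $P_2$:** MSCs of the singletons $\{x\}$, for $x \in S$, exist and can be found in time polynomial in $n$ and $|S|$.

**Property $P_3$:** The function $D$ and a function $d : L \times L \to \mathbb{R}_{\ge 0}$ are computable in polynomial time, and:

- (a) if $|C| \ge 2$, then $D(C) = \min\{d(c,c') : c,c' \in C,\ c \ne c'\}$;
- (b) if $b$ contains $c$ and $b'$ contains $c'$, then $d(c,c') \ge d(b,b')$;
- (c) if $b$ contains $c$, then $D(\{c\}) \ge D(\{b\})$.

**Property $P_4$:** A polynomial time procedure $M$ returns, for any clusters $c$ and $c'$, an MSC $M(c,c')$ of $I(c) \cup I(c')$. Clusters obtained by repeatedly merging MSCs of subsets of $S$ have length bounded by a fixed polynomial in $n$ and $|S|$.

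**Property $P_5$:** $T$ is computable in polynomial time, and $C \trianglelefteq B$ implies $T(C) \ge T(B)$.

**Property $P_6$:** $G$ is computable in polynomial time and is nondecreasing in each of its two arguments.

These are the hypotheses of Pitt and Reinke, who state our $P_3$(b) and $P_3$(c) as a single item.

## 4 The Agglomerative Algorithm

### 4.1 Algorithm A

The algorithm uses a polynomial time subroutine PRIME which, given a clustering that covers $S$, returns a subset that is a prime clustering of $S$. Any such subroutine will do. For instance, using $P_1$, examine the clusters in turn and delete each one whose removal leaves $S$ covered. Every survivor covers a point of $S$ that no other survivor covers, so the result is prime.[^1]

[^1]: Pitt and Reinke specify PRIME in the same way, but suggest keeping each cluster that covers a new point. That procedure need not meet the specification: for $S=\{1,2\}$ and the list $\{1\},\{1,2\}$, it keeps both clusters.

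**Agglomerative Algorithm A**

1. Compute an MSC of each point of $S$, and apply PRIME to the resulting clustering to obtain $C_1$.
2. While the current clustering $C_i$ has at least two clusters, choose distinct $c,c' \in C_i$ with $d(c,c') = D(C_i)$, and set
$$C_{i+1} = \mathrm{PRIME}\big((C_i \setminus \{c,c'\}) \cup \{M(c,c')\}\big).$$
3. Among the clusterings $C_1,\dots,C_t$ so formed, output one of greatest goodness.

Ties are broken arbitrarily.

**Theorem 4.1** (Pitt & Reinke, 1988) *Algorithm A solves, in polynomial time, every clustering problem that has properties $P_1$ through $P_6$.*

**Proof:** Each round keeps $S$ covered and lowers the number of clusters. Hence every $C_i$ is a prime clustering of $S$, $t \le |S|$, and $|C_t| = 1$. All clusters formed have polynomial length by $P_2$ and $P_4$, and A makes polynomially many calls to polynomial time procedures. So A runs in polynomial time.

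Let $B$ be any prime clustering of $S$. Each point of $S$ is covered by a cluster of $B$, which contains that point's MSC, so $C_1 \trianglelefteq B$. **Take the largest $i$ with $C_i \trianglelefteq B$.** Then $T(C_i) \ge T(B)$ by $P_5$. We check that also $D(C_i) \ge D(B)$.

If $i<t$, let $c,c' \in C_i$ be the pair merged next, and let $b,b' \in B$ contain $c,c'$ respectively. Then $b \ne b'$, since otherwise $b$ would contain the MSC $M(c,c')$, giving $C_{i+1} \trianglelefteq B$. By $P_3$(b) and $P_3$(a),

$$D(C_i) = d(c,c') \ge d(b,b') \ge D(B). \tag{1}$$

If $i=t$, the only cluster of $C_t$ covers $S$ and is contained in some $b \in B$. Since $B$ is prime, $B=\{b\}$, and $P_3$(c) gives $D(C_t) \ge D(B)$.

Thus $G(C_i) \ge G(B)$ by $P_6$, and the output of A is at least as good as $B$. □

### 4.2 Further Properties of Algorithm A

Pitt and Reinke remark that an instance of a general clustering problem need not have a best clustering. Their proof of Theorem 4.1 nevertheless starts from one. In the proof above, its existence under $P_1$ through $P_6$ is part of the conclusion.

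Because the competitor was arbitrary, their Theorem 4.4 requires only one more observation.

**Corollary 4.2** *Assume $P_1$ through $P_6$. If $S$ has a prime clustering with at least $k$ clusters, then some $C_i$ has at least $k$ clusters and has maximum goodness among all such prime clusterings.*

**Proof:** Take $B$ and $C_i$ as in the proof of Theorem 4.1, and choose for each cluster of $C_i$ a cluster of $B$ containing it. The chosen clusters cover $S$, so they exhaust the prime clustering $B$. Hence $|C_i| \ge |B|$ as well as $G(C_i) \ge G(B)$. The best of the $C_j$ with $|C_j| \ge k$ is therefore at least as good as every prime $B$ with $|B| \ge k$. □

The two cases in the proof of Theorem 4.1 correspond to the two separate monotonicity hypotheses $P_3$(b) and $P_3$(c), and no proof can do without the latter. Let the clusters be the nonempty subsets of $\{1,2\}$, let $T$ and $d$ be constant, and put $D(\{c\}) = |c|$ and $G(C)=D(C)$. Every property except $P_3$(c) holds. On $S=\{1\}$, algorithm A returns $\{\{1\}\}$, although the prime clustering $\{\{1,2\}\}$ is better.

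## 5 Conclusion

Every prime clustering is matched or exceeded, simultaneously in tightness, distance, and number of clusters, by the last clustering of the agglomerative run that specializes it. Under properties $P_1$ through $P_6$, this one comparison shows that:

- a best clustering exists;
- the agglomerative algorithm finds one in polynomial time;
- the same run contains a best clustering with at least $k$ clusters, for every feasible $k$.

Neither the sequence $C_1,\dots,C_t$ nor the index chosen in the proof depends on $T$ or $G$. One sequence of merges therefore serves all tightness and goodness functions satisfying $P_5$ and $P_6$.
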